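# Between Picard and Newton: convergence and failure of the relaxed generalized Newton iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed generalized Newton (RGN) iteration method for $Ax-B|x|=b$ joins the Picard iteration ($\theta=0$) to the generalized Newton iteration ($\theta=1$). We ask for which intermediate $\theta$ it converges when both ends do. For every $\theta\in(0,1)$, we give a $2\times2$ linear complementarity problem with a symmetric positive definite M-matrix on which both ends converge globally while RGN has an attracting cycle. Scaling removes this failure: for an $H_+$-matrix with diagonal entries at most one, RGN converges globally for all $\theta\in[0,1]$. For general equations and $\theta\in[0,1]$, we prove global convergence when $(1+\theta)\rho(|A^{-1}B|)<1$, and this constant is sharp. Beyond this bound, in exact arithmetic, the convergent parameters are essentially arbitrary. For $1/2<r\le1$, a set $E\subseteq[0,1]$ containing $1$ is the set of globally convergent parameters of some equation with $\rho(|A^{-1}B|)<r$ if and only if it is coanalytic and contains $[0,\delta]$ for some $\delta>1/r-1$. Convergence is undecidable for rational data.

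**Keywords:** generalized absolute value equations; Newton method; relaxation; M-matrix; undecidability

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equations (GAVE) are
$$Ax-B|x|=b. \tag{1.1}$$
An important source is the linear complementarity problem (LCP), which asks for $z,w\ge0$ with $w=Mz+q$ and $z^Tw=0$. The substitution $z=|x|-x$, $w=|x|+x$ turns it into
$$(M+I)x-(M-I)|x|=q. \tag{1.2}$$
See [1] for a survey.

Two basic methods for (1.1) are the Picard iteration and the generalized Newton (GN) iteration [2]. The Picard iteration converges globally if $\|A^{-1}B\|_2<1$ or $\rho(|A^{-1}B|)<1$ [3]. The GN iteration does so if $\|A^{-1}B\|_p<1/3$ or $\|A^{-1}B\|_\infty<1/2$ [4, 5], and on LCPs with an M-matrix [6]; see also [7]. For P-matrix LCPs it can cycle, but only when $n\ge3$ [8].

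Cao, Shi and Zhu [9] joined the two methods in the relaxed generalized Newton (RGN) iteration method
$$(A-\theta BD(x^k))x^{k+1}=b+(1-\theta)B|x^k|, \tag{1.3}$$
where $D(x)=\operatorname{diag}(\operatorname{sign}(x))$ and $\operatorname{sign}(0)=0$. It is the Picard iteration for $\theta=0$ and the GN iteration for $\theta=1$. They proved global convergence when
$$\|A^{-1}\|_2\|B\|_2<\frac1{1+2\theta}, \tag{1.4}$$
tuned $\theta$ experimentally, and left its choice open.

Condition (1.4) describes an interval of parameters, and one might expect RGN to converge whenever both of its ends do. This suggests a question that we have not found in the literature: *what can the set of convergent parameters in $[0,1]$ be?* We give three answers.

- It is all of $[0,1]$ for LCPs whose matrix is an $H_+$-matrix with diagonal entries at most one. In general it contains every $\theta$ with $(1+\theta)\rho(|A^{-1}B|)<1$, and this bound is sharp (Corollaries 3.1, 3.2 and 4.1).
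- It can contain $0$ and $1$ but omit any given interior point, already for $2\times2$ symmetric positive definite M-matrices. This failure is stable under perturbations (Theorem 3.2).
- Between the sharp bound and $1$ it can be any Borel set, as long as it extends slightly past the bound. Theorem 4.1 characterizes the possible sets containing $1$, and Corollary 4.2 gives undecidability.

The last answer builds on ideas from computability. Counter machines were used in [10] to prove that stability of general piecewise affine maps is undecidable, and a real constant serves as an oracle in [11]. Here the map cannot be chosen freely: it must be (1.3), all its affine pieces are contractions, and the same data must serve for every $\theta$.

Section 2 rewrites the method. Section 3 proves the convergence conditions and constructs the cycles. Section 4 characterizes the parameter sets. Examples and conclusions follow in Sections 5 and 6.

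## 2. The relaxed generalized Newton iteration method

Throughout, $0\le\theta\le1$ and $\sigma=1-\theta$. Absolute values of matrices are entrywise, and $\rho$ is the spectral radius. M-matrices are nonsingular. An $H_+$-matrix has a positive diagonal, and its comparison matrix $\langle M\rangle$ is an M-matrix.

For a real sequence $u$, and componentwise for vector sequences, put
$$P[u](t)=\theta u(t)+\sigma u(t-1),\qquad G[u](t)=\operatorname{sign}(u(t-1))\,P[u](t).$$
With $x(t)=x^t$, the iteration (1.3) reads
$$Ax(t)=b+B\,G[x](t),\qquad t\ge1. \tag{2.1}$$
For (1.2) this becomes
$$w(t)=Mz(t)+q,\qquad z=G[x]-x,\qquad w=G[x]+x. \tag{2.2}$$

We will use $G[-u]=G[u]$ and
$$G[v+u](t)-G[v](t)=\operatorname{sign}(v(t-1))P[u](t)\quad\text{if }|u(t-1)|<|v(t-1)|. \tag{2.3}$$
If $u(t)\to\bar u$, then $G[u](t)\to|\bar u|$. Hence the limit of a convergent RGN sequence solves (1.1). Also $G[\Lambda x]=\Lambda G[x]$ for positive diagonal $\Lambda$, so the method commutes with positive diagonal changes of variables.

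**Definition 2.1.** $\Theta=\Theta(A,B,b)$ is the set of $\theta\in[0,1]$ for which (1.3) is well defined and converges from every starting vector.

## 3. Convergence analysis

### 3.1. A general sufficient convergence condition

We estimate the oscillation of the iterates rather than their error. A related estimate is used for a single-flip method in [12].

**Theorem 3.1.** *Let $\theta,\tau\in[0,1]$, let $A-\tau B$ be nonsingular, and put $C=(A-\tau B)^{-1}B$ and $L=1+\max\{\theta,\tau\}$. If $L\rho(|C|)<1$, then (1.1) has a unique solution, and RGN is well defined and converges to it R-linearly from every starting vector.*

*Proof.* Put $c=(A-\tau B)^{-1}b$, and choose a weighted maximum norm in which $L\|C\|<1$. The map $x\mapsto c+C(|x|-\tau x)$ is a contraction, so the solution exists and is unique. The matrix
$$A-\theta BD=(A-\tau B)\big(I-C(\theta D-\tau I)\big)$$
is nonsingular because $\theta+\tau\le L$.

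By (2.1), $x(t)=c+Cv(t)$, where $v_i(t)=\psi(x_i(t-1),x_i(t))$ and
$$\psi(\xi,\xi')=(\theta\operatorname{sign}\xi-\tau)\xi'+\sigma|\xi|.$$
Thus
$$\|x(t)\|\le\|c\|+\|C\|\big((\theta+\tau)\|x(t)\|+\sigma\|x(t-1)\|\big).$$
Since $(1+\tau)\|C\|<1$, the iterates are bounded.

We claim that for every compact interval $J$, the set $\psi(J\times J)$ has diameter at most $L$ times the length of $J$. If $0\notin J$, then $\psi$ is linear on $J\times J$, and the moduli of its coefficients sum to at most $1+\tau$. Otherwise write $J=[-\beta,\alpha]$ with $\alpha,\beta\ge0$.

If $\theta\le\tau$, then
$$-(\theta+\tau)\alpha\le\psi\le(1+\tau)\beta+\sigma\alpha,$$
so the diameter is at most $(1+\tau)(\alpha+\beta)$.

If $\theta>\tau$, then $\psi\in[-(\theta-\tau)\beta,(1-\tau)\alpha]$ for $\xi>0$, and $\psi\in[-(\theta+\tau)\alpha,(1+\tau)\beta]$ for $\xi\le0$. Both intervals contain $0$, and their lengths sum to $(1+\theta)(\alpha+\beta)$. This proves the claim.

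Let $o_i(t)=\sup_{k\ge t}x_i(k)-\inf_{k\ge t}x_i(k)$. The claim gives $o(t+1)\le L|C|\,o(t)$. So the iterates converge to the solution $x^*$, and $|x(t)-x^*|\le(L|C|)^to(0)$. □

The choices $\tau=0$ and $\tau=1$ give two corollaries.

**Corollary 3.1.** *If $A$ is nonsingular, $\theta\in[0,1]$ and $(1+\theta)\rho(|A^{-1}B|)<1$, then $\theta\in\Theta$.*

**Corollary 3.2.** *If $M$ is an $H_+$-matrix with diagonal entries at most $1$, then $\Theta=[0,1]$ for (1.2), for every $q$.*

*Proof.* For $\tau=1$ we have $L=2$ and $2|C|=|M-I|=I-\langle M\rangle$. This nonnegative matrix has spectral radius less than $1$, because $\langle M\rangle$ is an M-matrix. □

**Remark 3.1.** Corollary 3.1 connects the conditions of [3] for $\theta=0$ and of [4] for $\theta=1$. It uses a different measure of size from (1.4), and neither condition implies the other. Every LCP with an $H_+$-matrix satisfies the hypothesis of Corollary 3.2 after its rows are divided by the diagonal entries, which does not change $z$. Conditions on the diagonal scaling are familiar from modulus-based methods [13].

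### 3.2. The case of symmetric positive definite M-matrices

The restriction on the diagonal in Corollary 3.2 cannot simply be dropped.

**Theorem 3.2.** *For every $\theta\in(0,1)$ there is a symmetric positive definite M-matrix $M\in\mathbb R^{2\times2}$ with the following properties for (1.2).*

*(a) The Picard and GN iterations converge for every $q$ and every starting vector.*

*(b) For some $q$, RGN has an attracting cycle of period three, which persists under small perturbations of $M$, $q$ and $\theta$.*

*Proof.* (a) This holds for every symmetric positive definite M-matrix. The matrix $S=(M+I)^{-1}(M-I)$ satisfies $\|S\|_2<1$, so the Picard map is a contraction and (1.3) is well defined.

For GN we repeat the monotonicity argument of [6], allowing zero components. By (2.2), a GN step imposes $z_i=0$, $w_i=0$ or $z_i+w_i=0$, according as the previous $x_i$ is positive, negative or zero. Hence $z_iw_i\le0$ and $w_i-z_i=2x_i$ at every $t\ge1$. It follows that $\Delta=z(t+1)-z(t)$ satisfies
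$$\Delta_i\ge0,\qquad (M\Delta)_i\ge0\qquad\text{or}\qquad((M+I)\Delta)_i=0,$$
according as $x_i(t)$ is positive, negative or zero. A matrix assembled from the corresponding rows of $I$, $M$ and $M+I$ is an M-matrix, so $\Delta\ge0$. There are finitely many possible GN iterates, so $z$, $w$ and $x$ are eventually constant.

(b) Put $\varepsilon=\sigma/(1+\theta)\in(0,1)$. For $\eta>0$, let $x$ have period three, with the following values at $t=1,2,3$:
$$x_1=(1,\ 1,\ -\eta),\qquad x_2=(\eta,\ -1-\varepsilon,\ -\varepsilon).$$
Define $z=G[x]-x$ and $w=G[x]+x$. As $\eta\downarrow0$, their values divided by $1+\theta$ tend to
$$\begin{aligned}z_1&=(-1,\ 0,\ \varepsilon),& w_1&=(\varepsilon,\ 1+\varepsilon,\ \varepsilon),\\ z_2&=(\varepsilon^2,\ \varepsilon+\varepsilon^2,\ 2\varepsilon+\varepsilon^2),& w_2&=(\varepsilon^2,\ -1-\varepsilon,\ \varepsilon).\end{aligned}$$

A triple $v$ is constant exactly when the row $\big(v(3)-v(1),\ 2v(2)-v(1)-v(3)\big)$ vanishes. Let $Z_\eta$ and $W_\eta$ be the $2\times2$ matrices of these rows for $z$ and $w$. Their limits, divided by $1+\theta$, are
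$$Z_0=\begin{pmatrix}1+\varepsilon&1-\varepsilon\\2\varepsilon&0\end{pmatrix},\qquad W_0=\begin{pmatrix}0&2\\\varepsilon(1-\varepsilon)&-(1+\varepsilon)(2+\varepsilon)\end{pmatrix}.$$
Both determinants equal $-2\varepsilon(1-\varepsilon)$. Thus $W_0Z_0^{-1}$ has determinant $1$, and its entries include
$$m_{11}=\frac2{1-\varepsilon},\qquad m_{12}=-\frac{1+\varepsilon}{\varepsilon(1-\varepsilon)},\qquad m_{21}=-\frac{(1+\varepsilon)(2+\varepsilon)}{1-\varepsilon}.$$

For small $\eta>0$, the matrix $M=W_\eta Z_\eta^{-1}$ therefore has a positive diagonal, negative off-diagonal entries and a positive determinant. By construction $w(t)-Mz(t)$ is a constant vector $q$, so $x$ is an RGN cycle by (2.2). A positive diagonal change of variables makes $M$ symmetric, and it is then a positive definite M-matrix.

The cycle has no zero components. On each open orthant the RGN map is affine, with linear part $\sigma(I-\theta SD)^{-1}SD$ of norm at most $\sigma\|S\|_2/(1-\theta\|S\|_2)<1$. So the three-step map is an affine contraction near the cycle, and its fixed point depends continuously on $M$, $q$ and $\theta$. □

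## 4. The set of convergent relaxation parameters

We now construct equations with a prescribed set $\Theta$. One group of components carries out a computation at a geometrically decaying amplitude. A second group oscillates for as long as that computation continues.

### 4.1. Networks and oscillators

A *network* is a system
$$s=s_0+H\,G[x_0+Xs]$$
for a vector sequence $s$, where $s_0,x_0,H,X$ do not depend on $\theta$. A *solution* is defined for $t\ge0$ and satisfies the system for $t\ge1$. The *gain* is $\rho(|H||X|)$. If it is less than $1$, each initial value determines a unique solution.

The sequence $x=x_0+Xs$ satisfies (2.1) with
$$A=I,\qquad B=XH,\qquad b=x_0+Xs_0,$$
and $\rho(|B|)$ is at most the gain. Conversely, every RGN sequence for these data arises in this way after its first term is dropped: take $s=s_0+HG[x]$. So it suffices to construct networks.

The first network takes an external input sequence $u$:
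$$\begin{aligned}h_1&=1-\kappa\,(G[u+c]-G[u]-G[c]),\\ h_{i+1}&=1-a+a\,G[h_i],\qquad 1\le i<\ell,\\ c&=\tfrac12-\tfrac1{2\mu}\big(G[h_\ell+\mu/2]-G[h_\ell-\mu/2]\big).\end{aligned} \tag{4.1}$$
Its middle line follows the cyclic examples for GN in [4, 8].

**Lemma 4.1.** *Let $\theta_0,r\in(0,1]$ and $(1+\theta_0)r>1$. There are a neighbourhood $U$ of $\theta_0$ in $[0,1]$, rational $a,\kappa,\mu$ and an integer $\ell\ge2$ such that (4.1) has gain less than $r$ and the following hold.*

*(a) For every $\theta$, if $u$ is eventually zero, then every solution is eventually constant.*

*(b) If $\theta\in U$ and $u(t)>0$ for all $t\ge0$, then $h_1$ diverges in the solution with $h_1(0)=-\mu$, $h_2(0)=\dots=h_\ell(0)=1$ and $c(0)=0$.*

*Proof.* Choose a rational $a$ with
$$(1+\theta_0)^{-1}<a<\min\{r,(1+\theta_0)^{-1/2}\},$$
and put $g=a(1+\theta)-1$. At $\theta_0$, both $g$ and $1-a-ag=1-a^2(1+\theta)$ are positive. Hence there are rational $\kappa,\mu>0$ such that, for all $\theta$ in a neighbourhood $U$,
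$$\mu\le\kappa\theta-1\le g,\qquad \mu\le(1-a)g,\qquad \mu\le1-a-ag.$$
The gain is $(2\kappa a^{\ell-1}/\mu)^{1/(\ell+1)}$, which is less than $r$ for large $\ell$.

(a) Once $u$ vanishes, we get $h_1=1$, then successively $h_2=\dots=h_\ell=1$, and finally $c=0$.

(b) Let $c(t)=1$ at positive multiples of $\ell$, and $c(t)=0$ otherwise. Then $G[u+c]-G[u]=P[c]$ and $G[c](t)=\sigma c(t-1)$. So the first equation gives $h_1=1-\kappa\theta c$ for $t\ge1$.

Define the other $h_i$ by the middle equations. Write $t\equiv j\pmod\ell$ with $0\le j<\ell$. We claim that
$$h_i(t)\in[\mu,1]\ \ (j<i-1),\qquad h_i(t)\in[-g,-\mu]\ \ (j=i-1),\qquad h_i(t)=1\ \ (j\ge i).$$
This holds for $i=1$, and at $t=0$. Assume it for some $i<\ell$, and let $t\ge1$.

If $j\ne i$, then $h_i(t-1)>0$, so $G[h_i](t)$ is a convex combination of numbers in $[-g,1]$. Thus $h_{i+1}(t)\in[1-a-ag,1]$, and it equals $1$ if $j>i$. If $j=i$, then
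$$h_{i+1}(t)=-g+a\sigma|h_i(t-1)|\in[-g,-(1-a)g].$$
This proves the claim.

In particular $|h_\ell|\ge\mu$. By (2.3), the right side of the last equation is $1$ when $h_\ell(t-1)<0$ and $0$ otherwise, so it equals $c(t)$. We have therefore found the solution, and $h_1$ diverges. □

Taking $u\equiv1$ gives the following consequence.

**Corollary 4.1.** *For every $\theta\in(0,1]$ and $r>1/(1+\theta)$ there is a GAVE with $\rho(|A^{-1}B|)<r$ and $\theta\notin\Theta$. Thus the constant in Corollary 3.1 is sharp.*

### 4.2. Simulation of machines

Call a map $\Phi$ between Euclidean spaces *simple* if
$$\Phi(V)_l=\sum_j\Big(\alpha_{lj}+\theta\beta_{lj}+\theta\sum_i\gamma_{lij}\operatorname{sign}V_i\Big)V_j,$$
with coefficients independent of $\theta$. Such a map is positively homogeneous. A self-map is *mortal* if every orbit reaches $0$.

**Lemma 4.2.** *For every simple self-map $\Phi$ there is a network of gain less than $1/2$, with a distinguished component $u$, such that the following hold.*

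*(a) If $\theta=1$, or if $0<\theta<1$ and $\Phi$ is mortal, then every solution converges and has $u$ eventually zero.*

*(b) If $0<\theta<1$ and the orbit of $V_0$ avoids $0$, then some solution has $u(t)>0$ for all $t\ge0$. Its initial value depends only on $V_0$, and is rational if $V_0$ is.*

*If $\Phi$ has rational coefficients, the network is rational and can be computed from them.*

*Proof.* For $j=0,1$, abbreviate
$$\Gamma_j[v]=\tfrac12\big(G[v+m]-G[m]-G[v+(-1)^jp]+G[p]\big),$$
and put $k=m-p$. With a small rational $\eta>0$, the network is
$$\begin{aligned}
p&=\tfrac13(1-G[1+p]),\qquad m=\tfrac13G[p],\\
W_j&=\Gamma_1[V_j],\qquad W'_j=\Gamma_1[W_j],\\
Q_{ij}&=G[V_i+W_j+k]-G[V_i+k]-G[W_j+k]+G[k],\\
V_l&=\eta\sum_j\Big(\alpha_{lj}\Gamma_0[W_j]+\beta_{lj}\Gamma_0[W'_j]+\sum_i\gamma_{lij}\Gamma_0[Q_{ij}]\Big),\\
u&=\sum_j\big(G[V_j]+G[W_j]\big).
\end{aligned}$$
The loop at $p$ has gain $1/3$, and every other cycle of dependence contains a factor $\eta$. So the gain is less than $1/2$ for small $\eta$.

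*Step 1: the clock.* Corollary 3.1, applied to $1+p$, gives $p\to0$. Once $|p(t-1)|<1$, the first line yields
$$p(t)=-\lambda p(t-1),\qquad m(t)=|p(t)|,\qquad \lambda=\frac{\sigma}{3+\theta}.$$
If $p$ is eventually zero, as it always is for $\theta=1$, then both $\Gamma_j$ eventually vanish identically. In that case (a) follows.

Otherwise, after a shift of time,
$$p(t)=(-1)^tm(t),\qquad m(t)=\lambda m(t-1)>0.$$
Then $k=0$ at even times and $k=2m$ at odd times. If $|v(t-1)|<m(t-1)$, then (2.3) gives
$$\Gamma_j[v](t)=\begin{cases}P[v](t),&t\equiv j\pmod2,\\0,&\text{otherwise.}\end{cases} \tag{4.2}$$

*Step 2: every solution becomes small relative to the clock.* Put $\hat v(t)=\|v(t)\|_\infty/m(t)$. Since $\sigma/\lambda\le4$,
$$|G[v](t)|\le|P[v](t)|\le\big(\hat v(t)+4\hat v(t-1)\big)m(t). \tag{4.3}$$
Applying this through the three levels from $V$ back to $V$ gives
$$\hat V(t)\le C\eta\Big(1+\max_{0\le j\le3}\hat V(t-j)\Big),$$
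where $C$ depends only on the coefficients of $\Phi$ and its dimension. Require $C\eta\le1/10$. Then $\hat V(t)\le\frac19(1+\max_{1\le j\le3}\hat V(t-j))$, so $\limsup\hat V\le1/8$. In particular, $\hat V<1/5$ eventually.

*Step 3: exact simulation.* All statements in this step refer to sufficiently late times. By (4.2) and (4.3), $W$ vanishes at even times and $\hat W<1$. Hence $W'=\theta W$.

At even $t$, all four arguments in the definition of $Q_{ij}$ are positive at time $t-1$, so $Q_{ij}(t)=0$. At odd $t$, we have $W_j(t-1)=k(t-1)=0$, so
$$Q_{ij}(t)=\theta\operatorname{sign}(V_i(t-1))\,W_j(t).$$
Thus (4.2) applies to all terms in the equation for $V$, and $V$ vanishes at odd times. For even $t$ we conclude that
$$W(t+1)=\sigma V(t),\qquad V(t+2)=\eta\sigma^2\,\Phi(V(t)). \tag{4.4}$$
If $\Phi$ is mortal, then $V$ is eventually zero by homogeneity, and so are $W,W',Q,u$. This proves (a).

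*Step 4: proof of (b).* Scale $V_0$ so that $\|V_0\|_\infty<1/10$. Start with $p=m=1/2$, $V=V_0$, $W=W'=Q=0$ and $u=1$. Define all later values by the formulas of Steps 1 and 3 and the equation for $u$.

Choose $C'$ with $\|\Phi(V)\|_\infty\le C'\|V\|_\infty$ for all $\theta$, and require $16C'\eta\le1$. Then (4.4) keeps $\hat V<1/5$ at all times, so these sequences solve the network. Finally,
$$u(t)=\sigma\big(\|V(t-1)\|_1+\|W(t-1)\|_1\big)>0\qquad(t\ge1).$$
All three requirements on $\eta$ are independent of $\theta$ and can be met effectively. □

We use a restricted form of the real machines of [14]. A *machine* has finitely many states and a vector $v$ of real registers. In a nonhalting state $j$, it replaces $v$ by $(L_j+\theta L'_j)v+c_j$ and moves to a state determined by $j$ and $\operatorname{sign}(v)$. The entries of $L_j,L'_j,c_j$ are its *constants*. On input $\zeta\in\mathbb R$ it starts from $v=(\zeta,0,\dots,0)$.

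Such machines include counter machines, so they can simulate any Turing machine [15]. They can also compare $\theta$ with any rational number that they have computed.

**Lemma 4.3.** *For every machine $\mathcal M$ there is a simple self-map $\Phi$ with the following properties for $0<\theta<1$. If $\mathcal M$ halts on every input, then $\Phi$ is mortal. If $\mathcal M$ runs forever on $\zeta$, then the orbit of a vector $V_0(\zeta)$ avoids $0$. This vector is independent of $\theta$ and is rational for rational $\zeta$. If the constants of $\mathcal M$ are rational, the coefficients of $\Phi$ are rational and computable from them.*

*Proof.* Add three registers: a stored input that never changes, a bound and a timer. Decrease the timer by one before each step of $\mathcal M$. Whenever the timer is nonpositive, increase the bound by one, copy it to the timer, and restart $\mathcal M$ on the stored input.

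From an arbitrary configuration, the new machine either halts or restarts with bounds tending to infinity. So it halts from every configuration if $\mathcal M$ halts on every input. Started properly, it runs forever if $\mathcal M$ does.

Encode a configuration $(j,v)$ of the new machine by the vectors $\gamma(e_j,v)\in\mathbb R^d$, where $\gamma>0$ and $e_j$ is a unit vector. Let $f$ send each code of a nonhalting configuration to the code of its successor with the same $\gamma$, and send all other vectors to $0$. Then
$$f(V)=(F_s+\theta F'_s)V,\qquad s=\operatorname{sign}(V)\in\{-1,0,1\}^d.$$
By interpolation, the entries of $F_s$ and $F'_s$ are polynomials in $s$ of degree at most $2d$.

Let $U_k$ list all numbers $\theta^k\pi(s)V_j$, where $\pi$ is a monomial of degree at most $k$. Then $U_0=V$, and $U_k$ contains $\theta^kV$, whose sign vector is $s$. Hence there are simple maps with $U_k=\Phi_k(U_{k-1})$ for $1\le k\le2d$, and $\theta^{2d}f(V)=\Phi_0(U_{2d})$. Set
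$$\Phi(X_0,\dots,X_{2d})=\big(\Phi_0(X_{2d}),\Phi_1(X_0),\dots,\Phi_{2d}(X_{2d-1})\big).$$
The blocks circulate independently. After reaching position $0$, each is transformed by $\theta^{2d}f$ in every revolution. Thus $\Phi$ is mortal if $f$ is. For $V_0(\zeta)$, put a code of the initial configuration in position $0$ and zeros elsewhere. □

### 4.3. Characterization of the parameter sets

**Proposition 4.1.** *Let $1/2<r\le1$ and $1/r-1<\delta<1$. For every machine $\mathcal M$ there is a GAVE with $A=I$, $\rho(|B|)<r$ and $\|B\|_2<r$ such that:*

*(a) $0,1\in\Theta$;*

*(b) $\theta\in(0,1)$ belongs to $\Theta$ if, for this $\theta$, the machine halts on every input;*

*(c) $\theta\in[\delta,1)$ does not belong to $\Theta$ if, for this $\theta$, the machine runs forever on some input. If that input is $0$, then RGN diverges from $x^0=0$.*

*The dimension depends only on $r$, $\delta$ and the numbers of states and registers. For fixed $r$ and $\delta$, a machine with rational constants gives rational data that can be computed from it.*

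*Proof.* After decreasing $r$ slightly, we may assume it is rational. Cover $[\delta,1]$ by finitely many neighbourhoods from Lemma 4.1. Take the network supplied by Lemmas 4.3 and 4.2, and feed its component $u$ into one copy of (4.1) for each neighbourhood. The matrix $|H||X|$ is block triangular, so the gain is less than $r$.

Corollary 3.1 gives $0\in\Theta$. Parts (a) of Lemmas 4.1 and 4.2 give $1\in\Theta$ and statement (b). Their parts (b) give a divergent sequence in the situation of (c).

For input $0$, this sequence starts from a rational vector $\bar x$ independent of $\theta$. Replace $B$ and $b$ by
$$\begin{pmatrix}B&b-\bar x\\0&0\end{pmatrix},\qquad\begin{pmatrix}\bar x\\1\end{pmatrix}.$$
The new coordinate equals $1$ for $t\ge1$, so the old recursion holds for $t\ge2$. Neither $\Theta$ nor $\rho(|B|)$ changes, and the start $x^0=0$ now gives $x^1=(\bar x,1)$.

Finally, enlarge $|B|$ to a positive matrix of spectral radius less than $r$, with right and left Perron vectors $v$ and $v'$. Then $\Lambda=\operatorname{diag}(\sqrt{v'_i/v_i})$ gives $\|\Lambda B\Lambda^{-1}\|_2<r$. The inequality is strict, so a rational $\Lambda$ satisfying it can be found by enumeration. Change variables by this matrix. □

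We recall some facts from [16, Section 14]. A subset of $[0,1]$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. Projections of Borel sets are analytic. *Coanalytic* sets are the complements of analytic sets. They include all Borel sets and some non-Borel sets.

**Theorem 4.1.** *Let $1/2<r\le1$ and $1\in E\subseteq[0,1]$. The following are equivalent.*

*(i) $E=\Theta(A,B,b)$ for some real GAVE with $A$ nonsingular and $\rho(|A^{-1}B|)<r$.*

*(ii) $E$ is coanalytic and contains $[0,\delta]$ for some $\delta>1/r-1$.*

*Under (ii) one can take $A=I$ and $\|B\|_2<r$, in a dimension depending only on $r$ and $\delta$.*

*Proof.* Assume (i). Corollary 3.1 gives the interval. Each iterate is a Borel function of $(\theta,x^0)$, so the pairs that give divergence form a Borel set. Its projection is $[0,1]\setminus E$, which is therefore analytic.

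Assume (ii). If $E=[0,1]$, take $B=0$. Otherwise $\delta<1$, and
$$[0,1]\setminus E=\phi(\mathbb N^{\mathbb N})\subseteq(\delta,1)$$
for a continuous $\phi$. For each string $s$ of length $k\ge1$, consider the image under $\phi$ of all sequences beginning with $s$. Choose a closed rational interval $J(s)$ containing this image, with length at most its diameter plus $1/k$. By continuity,
$$\bigcap_kJ(\nu_1,\dots,\nu_k)=\{\phi(\nu)\}. \tag{4.5}$$

The expansion $\zeta=2^{-\nu_1}+2^{-\nu_1-\nu_2}+\cdots$ is a bijection between $(0,1]$ and $\mathbb N^{\mathbb N}$. A machine reads the next term by counting the doublings needed to exceed $1$, and then subtracting $1$. Using fixed effective enumerations of strings and rational intervals, encode the whole table $s\mapsto J(s)$ in the expansion of one constant $\omega\in(0,1]$.

Let $\mathcal M$ halt if $\zeta\notin(0,1]$. Otherwise, for $k=1,2,\dots$, it reads $\nu_k$ from $\zeta$, looks up $J(\nu_1,\dots,\nu_k)$ in $\omega$, and halts if $\theta$ lies outside this interval. By (4.5), it runs forever on some input exactly when $\theta\notin E$. Proposition 4.1 gives $\Theta=E$. Only the constant $\omega$ depends on $E$, which proves the assertion about the dimension. □

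**Corollary 4.2.** *Fix $\theta\in(0,1)$ and $r\le1$ with $(1+\theta)r>1$. No algorithm decides, from rational data with $A=I$ and $\|B\|_2<r$, whether RGN converges from every starting vector, or whether it converges from $x^0=0$. This remains true when the Picard and GN iterations are known to converge globally.*

*Proof.* Apply Proposition 4.1 with $\delta=\theta$ to a machine that ignores its input and simulates a given Turing machine. Each of the two convergence properties holds exactly when the Turing machine halts. □

**Remark 4.1.** Proposition 4.1 and its consequences concern exact arithmetic. The construction uses solutions with zero components, and we do not claim that it is stable under rounding. The cycles of Theorem 3.2, in contrast, are stable.

## 5. Examples

**Example 5.1.** Take $\theta=1/2$ and
$$M=\begin{pmatrix}5&-8\\-8&13\end{pmatrix},\qquad q=\begin{pmatrix}386\\-574\end{pmatrix}.$$
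This is a symmetric positive definite M-matrix, so the Picard and GN iterations for (1.2) converge globally. Substitution in (1.3) verifies the attracting RGN cycle
$$\begin{pmatrix}41\\1\end{pmatrix}\to\begin{pmatrix}49\\-67\end{pmatrix}\to\begin{pmatrix}-3\\-19\end{pmatrix}\to\begin{pmatrix}41\\1\end{pmatrix}.$$
After $M$ and $q$ are divided by $13$, Corollary 3.2 gives global convergence for every $\theta\in[0,1]$.

**Example 5.2.** The unshifted test matrices in [9, Examples 4.1 and 4.2] are M-matrices with diagonal entries $4$. After division by $4$, Corollary 3.2 gives $\Theta=[0,1]$ on every grid. For the scaled symmetric example with $n=900$, condition (1.4) covers only $\theta<\sec(\pi/31)-1\approx0.0052$.

**Example 5.3.** Fix a rational $\delta\in(0,1)$, and take $r=1$ in Proposition 4.1. Let the machine halt if $\theta\le\delta$, and otherwise search for a rational number equal to $\theta$. We obtain a GAVE with rational data and
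$$\Theta=[0,\delta]\cup(\mathbb Q\cap[0,1]).$$
Alternatively, let the machine run forever exactly when its input is a positive integer $j$ and $\theta$ is the $j$th rational in $(\delta,1)$. We then obtain rational data with
$$\Theta=[0,1]\setminus(\mathbb Q\cap(\delta,1)).$$

## 6. Conclusion

The RGN iteration method does not inherit global convergence from the two methods it joins, even for $2\times2$ symmetric positive definite M-matrices. For LCPs with an $H_+$-matrix, scaling the diagonal to at most one restores convergence for all $\theta\in[0,1]$. For general equations, $(1+\theta)\rho(|A^{-1}B|)<1$ is a sharp sufficient condition on $[0,1]$. Beyond it, every coanalytic set containing $1$ and a slightly longer initial interval occurs, and no computable convergence test can be both necessary and sufficient.

We have not determined the largest admissible diagonal bound in Corollary 3.2. It also remains open which parameter sets occur when convergence is required for all right-hand sides at once, and what happens for $\theta>1$.
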